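\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A short proof of Novak's lower bound\\ for tail index estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the non-asymptotic lower bound for estimators of the tail index and its reciprocal due to Novak (\textit{Bernoulli} \textbf{20} (2014) 979--989, Theorem~1). The proof rests on the fact that a distribution has at most countably many atoms. It needs no testing inequality, and it improves the bound on the probability of error to any constant below one. A second short argument gives the bound within a Hall--Welsh neighbourhood of a Pareto law, so the consequence for rates of convergence is retained.
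\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ with distribution function (d.f.) $F$, and suppose that
\[
\p_F(X\ge x)\sim c_Fx^{-\alpha_F}\qquad(x\to\infty).
\]
The positive numbers $\alpha_F$ and $c_F$ are the \textit{tail index} and the \textit{tail constant}. The question is how accurately one can estimate $\alpha_F$ and $a_F=1/\alpha_F$. Throughout, an estimator is a real-valued measurable function of the sample, $b>0$ is fixed, and
\[
r=b/(1+2b).
\]

Hall and Welsh \cite{HW} showed that a uniform error of order $o(n^{-r})$ is out of reach. In the notation of \cite{N}, their class $\cD_{b,A}$ consists of the distributions with densities
\begin{equation}\label{D}
f(x)=c_F\alpha_Fx^{-\alpha_F-1}(1+u(x)),\qquad
\sup_{x>0}|u(x)|x^{b\alpha_F}\le A,
\end{equation}
where $(\alpha_F,c_F)$ stays in a fixed neighbourhood of a given point. Drees \cite{Dr} obtained bounds on the asymptotic minimax risk from the convergence of local experiments.

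Novak \cite{N} gave a finite-sample bound in which the error is normalised by an explicit function of $\alpha_F$ and $c_F$. His proof compares a Pareto law with a law whose index changes at a threshold. It ties the threshold to the size of the change, bounds the Hellinger distance, proves a two-point testing lemma, and then compares the normalisations under the two laws, once for each estimator. Carpentier and Kim \cite{CK} applied Fano's lemma to such change-point laws to treat an unknown $b$, and Boucheron and Thomas \cite{BT} shortened that argument by means of Birg\'e's lemma. These two papers concern a different inequality, and we know of no earlier simplification of Novak's proof.

We keep the change-point laws and dispense with the four steps just listed. The new index is chosen to be a value that the estimators hit with probability zero, and the threshold is sent to infinity. Hiding a change beyond the range of the sample is an idea that goes back to Bahadur and Savage \cite{BS}; see P\"otscher \cite{P} for risk bounds in ill-posed problems. Our observation is that the same passage to the limit makes Novak's normalising factor diverge, so that nothing remains to be estimated.

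This argument uses the fact that the class in Novak's theorem imposes no common bound on the tail constant or the remainder. (For the role of a bound on the remainder in the theory of confidence sets, see Zhou \cite{Z}.) The alternatives constructed in \cite{N} do obey such bounds, and this is needed to deduce the Hall--Welsh result. We therefore also prove a local version. It uses the standard device of comparing several hypotheses with one reference measure (cf.\ \cite{Ba,G}). No result from the literature is used in the proofs.

\section{Results}

As in \cite{N}, let $\cH(b)$ be the class of d.f.s on $(0,\infty)$ for which
\begin{equation}\label{H}
\sup_{x>K_*(F)}\bigl|c_F^{-1}x^{\alpha_F}\p_F(X\ge x)-1\bigr|\,x^{b\alpha_F}<\infty,
\end{equation}
where $K_*(F)$ is the left end-point of $F$. Write $\p_i=\p_{F_i}$, $t_+=\max\{t,0\}$, and
\[
g_F=\alpha_F^{r/b}c_F^r,\qquad
K=\alpha^{-2r}c^{-\alpha r}e^{-1}\min\{c^{\alpha b},e^{-2b}\}.
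\]
Given estimators $\hat\alpha_n$ and $\hat a_n$, denote the smaller of their normalised errors by
\[
\ell_F=g_Fn^r\min\bigl\{|\hat\alpha_n/\alpha_F-1|,\ |\hat a_n/a_F-1|\bigr\}.
\]

\begin{theorem}\label{T1}
Let $\alpha,c,V,\varepsilon>0$ and $n\ge1$, and let $\hat\alpha_n,\hat a_n$ be arbitrary estimators. There are $F_0,F_1\in\cH(b)$ with $\alpha_{F_0}=\alpha$, $c_{F_0}=c^{-\alpha}$ and
\begin{equation}\label{main}
\p_1(\ell_{F_1}\ge V)\ge1-\varepsilon.
\end{equation}
In particular, one such pair satisfies, for all $v\in[0,Kn^r]$ simultaneously,
\begin{align}
\max_{i\in\{0,1\}}\p_i\bigl(|\hat\alpha_n/\alpha_{F_i}-1|\,
\alpha_{F_i}^{r/b}c_{F_i}^rn^r\ge v/2\bigr)
&\ge\frac14\Bigl(1-\frac{v^{1/r}}{8n}\Bigr)_+^{2n},\label{N1}\\
\max_{i\in\{0,1\}}\p_i\bigl(|\hat a_n/a_{F_i}-1|\,
a_{F_i}^{-r/b}c_{F_i}^rn^r\ge v/2\bigr)
&\ge\frac14\Bigl(1-\frac{v^{1/r}}{8n}\Bigr)_+^{2n}.\label{N2}
\end{align}
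\end{theorem}

Inequalities (\ref{N1}) and (\ref{N2}) are Theorem~1 of \cite{N}. There it is assumed that $n>4\max\{\alpha^2c^{-2\alpha b},c^{2\alpha}\alpha^{-2/b}\}$, and $F_1$ depends on $v$ as well as on $n$. Two points of the statement call for comment.

\medskip
\noindent\textit{The positive part.} It is omitted in \cite{N}, but some such correction is necessary. If $b=c=1$ and $v=Kn^r$, then $v^{1/r}/(8n)=e^{-9}/(8\alpha^2)$, so the printed bound exceeds~$1$ for small $\alpha$. Nothing true is lost: by (\ref{main}), the printed inequalities hold at every $v$ for which their right-hand side is less than~$1$.

The value $1$ itself cannot be guaranteed for any $v>0$. Indeed, let $\hat\alpha_n=s_k$ when $2^k\le X_1<2^{k+1}$, where each positive rational occurs infinitely often among $s_1,s_2,\dots$. Under any $F\in\cH(b)$, this estimator falls in each neighbourhood of $\alpha_F$ with positive probability.

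\medskip
\noindent\textit{The order of quantifiers.} Here, as in the statement in \cite{N}, the pair is chosen after the estimators. This cannot be avoided over the whole range of $v$. Take $b=c=1$, $\alpha=e^{-3}/2$ and $v=Kn^r$. Then $v/2=g_{F_0}n^r$, and the lower bound equals $(1-\alpha)^{2n}/4>0$. If $\alpha_{F_1}\le\alpha$, the constant estimator $\hat\alpha_n=\alpha_{F_1}$ makes the left-hand side of (\ref{N1}) zero. If $\alpha_{F_1}\ge\alpha$, the constant estimator $\hat a_n=a_{F_1}$ does the same to (\ref{N2}). In particular, the fixed pair used in \cite{N} does not give (\ref{N2}) for these parameters. The proofs below cover this case too.

\medskip
The next theorem, which is not needed for Theorem~\ref{T1}, is the local version. It yields (\ref{N1}) and (\ref{N2}) again for each given $v$, with one of the $G_j$ in the role of $F_1$.

\begin{theorem}\label{T2}
Let $\alpha,c>0$, $n\ge1$ and $0<v\le Kn^r$. There are $G_1,\dots,G_4\in\cH(b)$ such that, for all estimators $\hat\alpha_n,\hat a_n$,
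\begin{equation}\label{loc}
\max_{1\le j\le4}\p_{G_j}(\ell_{G_j}\ge v/2)
\ge\frac14\exp(-v^{1/r}/4)
\ge\frac14\Bigl(1-\frac{v^{1/r}}{8n}\Bigr)_+^{2n}.
\end{equation}
For these d.f.s the suprema in (\ref{D}) and (\ref{H}) are bounded by a constant that depends only on $\alpha,b,c$. If $v$ is fixed and $n\to\infty$, then $\alpha_{G_j}\to\alpha$ and $c_{G_j}\to c^{-\alpha}$.
\end{theorem}

\begin{corollary}[Hall and Welsh \cite{HW}]\label{C}
If $\sup_{F\in\cD_{b,A}}\p_F(|\hat\alpha_n-\alpha_F|\ge z_n)\to0$ for every $A>0$, then $n^rz_n\to\infty$.
\end{corollary}

\section{Proofs}

Let $F_0$ be the Pareto d.f.\ with $\p_0(X\ge x)=(cx)^{-\alpha}$ for $x\ge1/c$. For $\beta>\alpha$ and $T>1/c$, define $F_{\beta,T}$ by
\[
1-F_{\beta,T}(x)=
\begin{cases}
(cx)^{-\alpha},&1/c\le x\le T,\\
(cT)^{-\alpha}(x/T)^{-\beta},&x\ge T.
\end{cases}
\]
Its tail index is $\beta$ and its tail constant is $c^{-\alpha}T^{\beta-\alpha}$. Both $F_0$ and $F_{\beta,T}$ lie in $\cH(b)$, because the expression in (\ref{H}) is continuous on $[1/c,T]$ and vanishes beyond $T$.

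\begin{proof}[Proof of Theorem \ref{T1}]
The distributions of $\hat\alpha_n$ and $\hat a_n$ under $\p_0$ have at most countably many atoms. Hence we can fix $\beta>\alpha$ such that
\[
Z=\min\bigl\{|\hat\alpha_n/\beta-1|,\ |\beta\hat a_n-1|\bigr\}>0
\qquad\p_0\text{-a.s.}
\]
Take $F_1=F_{\beta,T}$, so that $\ell_{F_1}=g_{F_1}n^rZ$, and let $T\to\infty$ with $n$ fixed. The statistic $Z$ does not depend on $T$, while $g_{F_1}=\beta^{r/b}(c^{-\alpha}T^{\beta-\alpha})^r\to\infty$. Since $\p_0$ and $\p_1$ coincide on subsets of $\{\max_kX_k<T\}$,
\[
\p_1(\ell_{F_1}\ge V)\ \ge\
\p_0\Bigl(g_{F_1}n^rZ\ge V,\ \max_{k\le n}X_k<T\Bigr)
\ \longrightarrow\ \p_0(Z>0)=1.
\]
Thus (\ref{main}) holds for large $T$. The choice $V=Kn^r/2$, $\varepsilon=3/4$ gives (\ref{N1}) and (\ref{N2}), whose right-hand sides are at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put
\[
\gamma=v(\alpha^2c^\alpha/n)^r,\qquad T^\alpha=144\gamma^{-1/b},\qquad
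\beta_j=\alpha+2j\gamma,\qquad G_j=F_{\beta_j,T}.
\]
The condition $v\le Kn^r$ gives $\gamma\le\min\{1,c^{\alpha b}\}$, so $T>1/c$ and $T^\alpha>e^2$. Hence $T^{\beta_j-\alpha}\ge e^{2(\beta_j/\alpha-1)}\ge(\beta_j/\alpha)^2$. As $r/b=1-2r$, it follows that
\[
g_{G_j}n^r\ge\beta_j^{1-2r}c^{-\alpha r}(\beta_j/\alpha)^{2r}n^r=\beta_jv/\gamma.
\]

Suppose that $\ell_{G_j}<v/2$. Then either $|\hat\alpha_n-\beta_j|<\gamma/2$, or $|\beta_j\hat a_n-1|<\gamma/(2\beta_j)<1/2$. In the latter case $\hat a_n>1/(2\beta_j)$, and so $|1/\hat a_n-\beta_j|<\gamma$. Thus one of the two numbers $\hat\alpha_n$, $1/\hat a_n$ lies in $(\beta_j-\gamma,\beta_j+\gamma)$. These four intervals are disjoint, so at most two of the events $\{\ell_{G_j}<v/2\}$ occur at once. Consequently, for some $j$ the event $E=\{\ell_{G_j}\ge v/2\}$ has $\p_{G_4}(E)\ge1/2$.

Let $f_j$ be the density of $G_j$, and let $p=(cT)^{-\alpha}$. Integrating below and above $T$, and using $1/r=2+1/b$, we get
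\begin{align*}
\int_{1/c}^\infty\frac{f_4^2}{f_j}
&=1-p+\frac{p\beta_4^2}{\beta_j(2\beta_4-\beta_j)}
=1+\frac{p(\beta_4-\beta_j)^2}{\beta_j(2\beta_4-\beta_j)}\\
&\le1+\frac{36p\gamma^2}{\alpha^2}=1+\frac{v^{1/r}}{4n}.
\end{align*}
By the Cauchy--Schwarz inequality,
\[
\frac14\le\p_{G_4}(E)^2\le\p_{G_j}(E)\Bigl(\int_{1/c}^\infty\frac{f_4^2}{f_j}\Bigr)^n
\le\p_{G_j}(E)\exp(v^{1/r}/4).
\]
Together with $e^{-t}\ge(1-t)_+$, this proves (\ref{loc}).

It remains to check that each $G_j$ is a local alternative. Set $\delta=\beta_j-\alpha\le8\gamma$. Then
\[
1\le c_{G_j}/c^{-\alpha}=T^\delta\le(144\gamma^{-1/b})^{8\gamma/\alpha}.
\]
The right-hand side is bounded on $0<\gamma\le1$, say by $M=M(\alpha,b)$, and tends to $1$ as $\gamma\to0$. This gives the stated limits.

The remainders in (\ref{D}) and (\ref{H}) vanish for $x>T$. At $x=yT\in[1/c,T]$ their absolute values are $1-(\alpha/\beta_j)y^\delta$ and $1-y^\delta$, and both are at most $\delta/\alpha+\delta\ln(1/y)$. Since $y^{b\alpha}\ln(1/y)\le1/(b\alpha)$, their products with $x^{b\beta_j}$ are at most
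\[
(1+1/b)\,\delta T^{b\beta_j}/\alpha\le8(1+1/b)(144M)^b/\alpha.
\]
Finally, for $x<1/c$ we have $|u(x)|x^{b\beta_j}\le c^{-b\beta_j}\le\max\{1,c^{-b(\alpha+8)}\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
Write the centre of the neighbourhood as $(\alpha,c^{-\alpha})$, and fix $v>0$. For a suitable $A$ and all large $n$, the d.f.s of Theorem~\ref{T2} belong to $\cD_{b,A}$. Under one of them,
\[
n^r|\hat\alpha_n-\alpha_{G_j}|\ge\frac v2\bigl(\alpha_{G_j}^2/c_{G_j}\bigr)^r
=\frac v2(\alpha^2c^\alpha)^r+o(1)
\]
with probability at least $\exp(-v^{1/r}/4)/4$. Hence $\liminf n^rz_n\ge v(\alpha^2c^\alpha)^r/2$, and $v$ is arbitrary.
\end{proof}

\end{document}
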